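# On the Asymptotic Expansion of Coupled Spherical Integrals at High Temperature: All Orders and Small Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohnacker and Müller expressed the exponent of $L$ coupled Harish-Chandra–Itzykson–Zuber integrals through the operator-valued R-transform. They assume an R-cyclic block matrix, fixed $L$, rank $M=O(N^{1/2-\epsilon})$ and high temperature. We assume only bounded norms and high temperature, in the form of a uniform spectral gap at the saddle point. This does not require small couplings. For fixed $L$ we expand the logarithm of the integral to all orders: after $n\le N^{1/100}$ terms the error is at most $NM(K(M+n)/N)^n$. This determines the integral up to a factor $1+o(1)$ for all ranks up to a small multiple of $N$. If the data converge, with couplings in a compact part of the high-temperature region, and $M/N$ tends to a sufficiently small $\alpha$, then the exponent exists and is a convergent power series in $\alpha$. Its constant term is the R-transform formula. For the first two terms of the expansion we prove the optimal error $O(LM^3/N)$, with a constant independent of $L$.

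*MSC2020:* Primary 60B20, 46L54; secondary 41A60.

*Keywords:* spherical integral, operator-valued R-transform, $1/N$ expansion, Schwinger–Dyson equation.

## 1. Introduction

Let $\mathbb A=\mathbb R$ if $\beta=1$ and $\mathbb A=\mathbb C$ if $\beta=2$, and let $m_N^{(\beta)}$ be the Haar probability measure on the orthogonal or unitary group, respectively. The spherical, or HCIZ, integral [13, 17] of two self-adjoint matrices $D,E\in\mathbb A^{N\times N}$ is

$$\int\exp\{N\operatorname{tr}(DU^\dagger EU)\}\,dm_N^{(\beta)}(U).\tag{1.1}$$

Guionnet and Maïda [10] showed that, when $D$ has one small non-zero eigenvalue, the exponent of (1.1) is an integral of the R-transform of $E$. They also showed that the exponent is additive over the eigenvalues of $D$ up to rank $O(N^{1/2-\epsilon})$. Rank $o(N)$ and low temperatures are treated in [6, 9, 10, 16], and Huang [15] obtained a full expansion in rank one. At linear rank the exponent was found by Guionnet and Zeitouni [12], and for the rectangular analog by Guionnet and Huang [8].

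Bohnacker and Müller [3] introduced coupled spherical integrals. Writing $u_{l,i}$ for column $i$ of $U_l$, the most general form they consider is

$$I_N=\int\exp\Big\{N\sum_{i=1}^M\sum_{l,k=1}^L\sqrt{\theta_{l,i}\theta_{k,i}}\;u_{l,i}^\dagger E_{lk,i}\,u_{k,i}\Big\}\prod_{l=1}^Ldm_N^{(\beta)}(U_l).\tag{1.2}$$

Here $\theta_{l,i}>0$, and the block matrices $Z_i=(E_{lk,i})_{l,k}$ are self-adjoint. Put $P_i=\operatorname{diag}\{2\theta_{1,i}/\beta,\dots,2\theta_{L,i}/\beta\}$. Theorems 2.1–2.3 of [3] state that

$$\log I_N=\frac{\beta N}2\sum_{i=1}^M\int_0^1\operatorname{tr}\big(R^{\mathcal D_L}_{Z_i}(wP_i)P_i\big)\,dw+o(NM),\tag{1.3}$$

where $R^{\mathcal D_L}$ is the limiting R-transform over the algebra $\mathcal D_L$ of real diagonal $L\times L$ matrices. The hypotheses are that $L$ is fixed, $M=O(N^{1/2-\epsilon})$, the $Z_i$ are bounded and have R-cyclic limits, and the $P_i$ lie in a high-temperature region.

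Formula (1.3) leaves a factor $e^{o(NM)}$ undetermined and does not address linear rank. For general blocks, the results at linear rank that we know of are perturbative. Collins, Guionnet and Maurel-Segala [5] prove that the exponent exists when the coefficients of the potential are small enough. Under a similar condition, unitary integrals have a topological expansion [4, 11]. The high-temperature region is not a small-coupling region: for some block matrices it contains all positive $P$.

We work under a uniform spectral gap, which holds on every compact subset of the high-temperature region, and we do not assume R-cyclicity. We prove the following.

- For fixed $L$, $\log I_N$ has an expansion to all orders, with explicit coefficients and a remainder bound that is effective up to $M=cN$ for some $c>0$.
- For convergent data and $M/N\to\alpha$ small, the exponent exists and is analytic in $\alpha$. Formula (1.3) is its value at $\alpha=0$.
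- The first two terms approximate $\log I_N$ within $O(LM^3/N)$, uniformly in $L$, $M$ and $N$. This order is optimal.

Low temperatures, and values of $\alpha$ above our threshold, are not treated.

As in [3, 10], we start from a tilted Gaussian measure. Kume, Preston and Wood [18] wrote integrals of this type as densities of Gaussian quadratic forms and derived first- and second-order saddlepoint approximations. Our coefficients are those of the formal saddlepoint series, and the contribution here is the control of the remainder. We iterate Schwinger–Dyson equations, as in [5, 11], but for the Lagrange multipliers, whose measure is complex. To bound this measure we condition on all but a few columns; conditioning on columns was used for $L=1$ in [9, 16]. Uniformity in $L$ comes from a different argument, a tube formula in the spirit of Heintze and Karcher [14].

Section 2 states the results, Section 3 collects preliminaries, and Section 4 contains the proofs.

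## 2. Statement of the Main Results

We write $\|\cdot\|$ for operator norms, $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\tau=N^{-1}\operatorname{tr}$ for matrices of any size. Let $\Pi_l$ be the projection of $\mathbb A^{LN}$ onto block $l$. When $S\in\mathcal D_L$ is combined with a block matrix, it stands for $\sum_lS_{ll}\Pi_l$.

Let $Z$ be a self-adjoint $LN\times LN$ matrix and let $P\in\mathcal D_L$ be positive. By Lemma 3.1 there is a unique $S\in\mathcal D_L$ with

$$S\succ Z,\qquad\tau\big(\Pi_l(S-Z)^{-1}\big)=P_{ll}\quad\text{for all }l.\tag{2.1}$$

The empirical R-transform of [3] is $\mathfrak R_Z(P)=S-P^{-1}$. Define

$$\mathcal I_Z(P)=\frac\beta2\int_0^1\operatorname{tr}\big(\mathfrak R_Z(wP)P\big)\,dw,\qquad C_Z(P)=P^{-1/2}(S-Z)^{-1}P^{-1/2}.$$

**Definition 2.1.** Put $C_i=C_{Z_i}(P_i)$. The integral (1.2) is *$\kappa$-regular* if $\kappa^{-1}\mathbb I\preceq C_i\preceq\kappa\mathbb I$ for all $i$.

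This is our high-temperature hypothesis. If $\|Z_i\|\le b$ and the solutions $S_i$ of (2.1) satisfy $S_i-Z_i\succeq\eta\mathbb I$ with $\eta>0$, it holds with $\kappa=1+2b/\eta$ (Lemma 3.1).

We next define the coefficients. Let $\mathcal T$ be the real vector space of $L$-tuples $T=(T_l)$ of self-adjoint $M\times M$ matrices over $\mathbb A$, with $\langle T,T'\rangle=\sum_l\operatorname{tr}(T_lT_l')$. On $(\mathbb A^{LN})^M$, let $T$ act as the matrix with blocks $\sum_lT_{l,ij}\Pi_l$, and let $C=\operatorname{diag}\{C_1,\dots,C_M\}$. Define $L\times L$ matrices $J_{ij}$ and an operator $J$ on $\mathcal T$ by

$$(J_{ij})_{lk}=\tau(\Pi_lC_i\Pi_kC_j),\qquad(JT)_{l,ij}=\sum_k(J_{ij})_{lk}T_{k,ij}.\tag{2.2}$$

Then $\langle T,JT\rangle=\tau((CT)^2)$, so $J$ is positive definite. Let $X\in\mathcal T$ be Gaussian with density proportional to $\exp\{-\frac\beta4\langle X,JX\rangle\}$. Define $\Phi_m(C)$ by the identity of formal series

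$$\sum_{m\ge1}\Phi_m(C)z^{m-1}=-\frac12\log\det J+\log\mathbb E\,e^V,\qquad V=\frac\beta{2z}\sum_{p\ge3}\frac1p\,\tau\big((\mathrm i\sqrt z\,CX)^p\big).\tag{2.3}$$

For $m\ge2$, $\Phi_m$ is a finite sum of Gaussian cumulants. Set

$$F_0=\sum_{i=1}^M\mathcal I_{Z_i}(P_i),\qquad F_m=\Phi_m(C)-\Phi_m(\mathbb I)\quad(m\ge1).$$

In particular,

$$F_1=-\frac12\log\det J=-\frac12\sum_i\log\det J_{ii}-\frac\beta2\sum_{i<j}\log\det J_{ij}.\tag{2.4}$$

**Theorem 2.1** (Expansion to all orders). *For every $L$ and $\kappa$ there is $K=K(\kappa,L)$ with the following property. If (1.2) is $\kappa$-regular, $1\le M\le N$ and $1\le n\le N^{1/100}$, then*

$$\Big|\log I_N-\sum_{m=0}^{n-1}N^{1-m}F_m\Big|\le NM\Big(\frac{K(M+n)}N\Big)^n.\tag{2.5}$$

*Moreover, $|F_m|\le M(K(M+m))^m$ for all $m\ge1$.*

The case $n=1$ gives the factorization (1.3), with empirical R-transforms, for every $M=o(N)$ and with error $O(M^2)$. If $M\le N^{1-\delta}$, any fixed $n>2/\delta$ determines $I_N$ up to a factor $1+o(1)$. If $M\le N/(4K)$ and $N$ is large, the choice $n=\lfloor N^{1/100}\rfloor$ leaves an error of at most $N^22^{-n}$.

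To take limits, suppose that all $Z_i$ equal one matrix $Z_N$. We say that $Z_N$ *converges over $\mathcal D_L$* if $\sup_N\|Z_N\|<\infty$ and all moments $\tau(\Pi_{l_1}Z_N\cdots\Pi_{l_p}Z_N)$ converge. On the set

$$\mathcal S=\{S\in\mathcal D_L:\ \liminf_N\lambda_{\min}(S-Z_N)>0\}$$

the Stieltjes transform $G_Z(S)\in\mathcal D_L$, with entries $\lim_N\tau(\Pi_l(Z_N-S)^{-1})$, exists. The *high-temperature region* is $\mathcal P=-G_Z(\mathcal S)$. The domain used in [3, Properties 3.5 and 3.6] is an open set on which $Z_N-S\prec0$ for all large $N$, so it is contained in $\mathcal S$. If the blocks of $Z_N$ are fixed multiples of the identity, then $\mathcal P$ consists of all positive $P$.

For $P,P'\in\mathcal P$, Lemma 3.2 gives the limits

$$\mathcal I(P)=\lim_N\mathcal I_{Z_N}(P),\qquad J(P,P')_{lk}=\lim_N\tau\big(\Pi_lC_{Z_N}(P)\Pi_kC_{Z_N}(P')\big).$$

**Theorem 2.2** (Small linear rank). *Fix $L$. Let $Z_i=Z_N$ converge over $\mathcal D_L$, and let $\mathcal K\subset\mathcal P$ be compact. There is $\alpha_0>0$ with the following property. Suppose that all $P_i$ lie in $\mathcal K$, that $M^{-1}\sum_i\delta_{P_i}$ converges weakly to $\mu_D$, and that $M/N\to\alpha\in[0,\alpha_0)$. Then*

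$$\lim_{N\to\infty}\frac{\log I_N}{NM}=\int\mathcal I\,d\mu_D-\frac{\beta\alpha}4\iint\log\det J(P,P')\,d\mu_D(P)\,d\mu_D(P')+\sum_{m\ge2}\varphi_m\alpha^m.$$

*The coefficient $\varphi_m$ is a finite sum over planar graphs. It depends only on $\beta$, $\mu_D$ and the limiting moments, and $|\varphi_m|\le\alpha_0^{-m}$.*

For the first two terms, the number of coupled integrals can be arbitrary.

**Theorem 2.3** (Arbitrarily many coupled integrals). *For every $\kappa$ there is $K=K(\kappa)$ such that every $\kappa$-regular integral (1.2), with any $L\ge1$ and $1\le M\le N$, satisfies*

$$|\log I_N-NF_0-F_1|\le K\,\frac{LM^3}N.\tag{2.6}$$

Consider rank one. Differentiating (2.1) gives $J_{11}^{-1}=\mathbb I-P\,\nabla\mathfrak R_Z(P)\,P$, where $\nabla\mathfrak R_Z$ is the $L\times L$ Jacobian matrix. Under $\kappa$-regularity, Theorem 2.1 of [3] therefore sharpens to

$$I_N=\det\big(\mathbb I-P\,\nabla\mathfrak R_Z(P)\,P\big)^{1/2}\exp\big\{N\mathcal I_Z(P)+O(L/N)\big\}.$$

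For $\beta=1$ and scalar blocks, this is the partition function of the $O(N)$ spin model on an arbitrary weighted graph with $L$ vertices. For the nearest-neighbor lattice model, Kupiainen [19] proved an expansion uniform in the volume above the spherical critical temperature.

**Lemma 2.1** (Sharpness). *There are $\kappa$ and $c>0$ such that, for $\beta=2$, every $L$, even $N$ and $1\le M\le cN$, the left side of (2.6) is at least $cLM^3/N$ for some $\kappa$-regular integral.*

*Proof.* First let $L=1$. Let $C_0$ have eigenvalues $1\pm2^{-1/2}$ with equal multiplicities, and take $P_i=1$, $Z_i=-C_0^{-1}$. Then $C_i=C_0$. The moments $t_p=\tau(C_0^p)$ are $t_2=3/2$, $t_3=5/2$ and $t_4=17/4$. Wick's formula gives

$$\Phi_2(C)=\frac{t_4}{4t_2^2}(2M^3+M)-\frac{t_3^2}{18t_2^3}(12M^3+3M),$$

so $F_2=(13M-20M^3)/162$. Now apply Theorem 2.1 with $n=3$. For general $L$, take $L$ uncoupled copies. ∎

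In this example $J(P,P)=3/2$ when $L=1$. Hence, by Theorem 2.2, the factorization (1.3) fails there for every small $\alpha>0$.

## 3. Preliminaries

### 3.1. Operator-valued R-transform

**Lemma 3.1.** *Equation (2.1) has a unique solution, and*

$$\tfrac2\beta\,\mathcal I_Z(P)=\operatorname{tr}(PS)-L+\tau\log C_Z(P).\tag{3.1}$$

*If $S-Z\succeq\eta\mathbb I$ with $\eta>0$, then $\kappa^{-1}\mathbb I\preceq C_Z(P)\preceq\kappa\mathbb I$ for $\kappa=1+2\|Z\|/\eta$.*

*Proof.* On the convex set $\{S\succ Z\}$ consider

$$S\mapsto\operatorname{tr}(PS)-\tau\log(S-Z)-\log\det P-L.\tag{3.2}$$

Its Hessian is at least $\|S-Z\|^{-2}$, and it tends to $+\infty$ at the boundary and at infinity. So it has a unique critical point, which depends smoothly on $P$. The critical point equation is (2.1), and the minimum $\phi_Z(P)$ is the right side of (3.1).

Differentiation gives $\frac d{dw}\phi_Z(wP)=\operatorname{tr}(\mathfrak R_Z(wP)P)$. The minimum is monotone in $Z$ and equals $t\operatorname{tr}P$ for $Z=t\mathbb I$. Thus $\phi_Z(wP)\to0$ as $w\downarrow0$, which proves (3.1).

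Finally, put $\Sigma=S+\|Z\|\mathbb I$. Then $S-Z\preceq\Sigma\preceq\kappa(S-Z)$, so $\Sigma^{-1}\preceq(S-Z)^{-1}\preceq\kappa\Sigma^{-1}$. By (2.1), also $\Sigma^{-1}\preceq P\preceq\kappa\Sigma^{-1}$. The last claim follows. ∎

**Lemma 3.2.** *Let $Z_N$ converge over $\mathcal D_L$ and let $\mathcal K\subset\mathcal P$ be compact. There is $\kappa$ such that $\kappa^{-1}\mathbb I\preceq C_{Z_N}(P)\preceq\kappa\mathbb I$ for all $P\in\mathcal K$ and all large $N$. The functions $\mathcal I_{Z_N}(P)$ and $\tau(\Pi_{l_1}C_{Z_N}(P_1)\cdots\Pi_{l_p}C_{Z_N}(P_p))$ converge uniformly for arguments in $\mathcal K$. Their limits are continuous and are determined by the limiting moments.*

*Proof.* For $S$ in a compact subset of $\mathcal S$ and large $N$, the spectrum of $S-Z_N$ lies in a fixed compact subset of $(0,\infty)$. Approximate $\log x$ and $1/x$ there by polynomials. It follows that $\tau\log(S-Z_N)$, and the normalized traces of products of resolvents and projections $\Pi_l$, converge locally uniformly.

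Hence (3.2) converges, with two derivatives, to a function with positive definite Hessian on the open convex set $\mathcal S$. In particular, $-G_Z$ is a homeomorphism onto $\mathcal P$, and its inverse gives the minimizer of the limit. By uniform strict convexity near these minimizers, the solutions of (2.1) converge to them uniformly on $\mathcal K$. The claims now follow from Lemma 3.1. ∎

We have $|\operatorname{tr}(\mathfrak R_Z(P)P)|=|\tau(Z(S-Z)^{-1})|\le\|Z\|\operatorname{tr}P$. So, by dominated convergence, $\mathcal I(P)$ equals the rank-one exponent in (1.3) whenever $wP\in\mathcal P$ for $0<w\le1$.

### 3.2. Gaussian representation

A *model* of rank $M$ with constant $\kappa$ consists of an integer $N'$ with $\max(M,N/2)\le N'\le N$, and self-adjoint $LN'\times LN'$ matrices $C_1,\dots,C_M$ over $\mathbb A$ with

$$\kappa^{-1}\mathbb I\preceq C_i\preceq\kappa\mathbb I,\qquad\tau(\Pi_lC_i)=1.\tag{3.3}$$

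Here $\tau$ still means $N^{-1}\operatorname{tr}$. A regular integral gives a model with $N'=N$. The definitions of $J$, $X$ and $V$ apply to every model.

For a diagonal matrix $a$, the quadratic form of $J_{ij}$ is $\tau(a^\dagger C_iaC_j)$. Hence

$$(N'/N)\,\kappa^{-2}\,\mathbb I\preceq J_{ij}\preceq\kappa^2\,\mathbb I.\tag{3.4}$$

Let $G$ be the $M\times M$ GOE or GUE matrix with $\mathbb E[G_{ij}G_{i'j'}]=\delta_{ij'}\delta_{ji'}+\mathbf 1_{\beta=1}\delta_{ii'}\delta_{jj'}$. Since $X$ has covariance $\frac2\beta J^{-1}$,

$$\mathbb E[X_{l,ij}X_{k,i'j'}]=(J_{ij}^{-1})_{lk}\,\mathbb E[G_{ij}G_{i'j'}].\tag{3.5}$$

Let $g=(g_1,\dots,g_M)$ have the Gaussian density $\gamma_C\propto\exp\{-\frac{\beta N}2\sum_ig_i^\dagger C_i^{-1}g_i\}$. Let $Y\in\mathcal T$ be its tuple of Gram matrices, $Y_{l,ij}=g_j^\dagger\Pi_lg_i$. For a polynomial $\chi$, the Jacobian of the polar decomposition [7, Section 3.2] shows that the image of $\chi\gamma_C\,dg$ under $Y$ has density

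$$p_\chi(y)=c\prod_l(\det y_l)^{\beta(N'-M+1)/2-1}\;\mathbb E_u\big[(\chi\gamma_C)(y^{1/2}u)\big],\qquad y\succ0.\tag{3.6}$$

Here $u$ consists of $L$ independent uniform orthonormal $M$-frames in $\mathbb A^{N'}$, and $c>0$ depends only on $\beta$ and the dimensions.

The exponent in (1.2) is $\frac{\beta N}2\sum_iu_i^\dagger(P_iS_i-C_i^{-1})u_i$, where $u_i=(u_{l,i})_l$. By (3.1),

$$\rho:=I_Ne^{-NF_0}=\frac{\mathbb E_u\gamma_C(u)}{\mathbb E_u\gamma_{\mathbb I}(u)},\qquad|\log\rho|\le2\kappa NLM.\tag{3.7}$$

For $T\in\mathrm i\mathcal T$ put $R=(C^{-1}-T)^{-1}$, with blocks $R_{ij}$ of size $LN'$. Then $\|R\|\le\kappa$. Extend $\langle\cdot,\cdot\rangle$ bilinearly. Gaussian integration gives

$$\omega(T):=\mathbb E\,e^{\frac{\beta N}2\langle T,Y-\mathbb I\rangle}=\det(\mathbb I-CT)^{-\beta/2}e^{-\frac{\beta N}2\langle T,\mathbb I\rangle}.$$

Inserting $\chi=g_j^\dagger Hg_i$ in this expectation multiplies it by $\tau(HR_{ij})$.

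For $\xi\in\mathcal T$, the ordered singular values of $C^{1/2}\xi C^{1/2}$ are at least $\kappa^{-1}$ times those of $\xi$. Therefore

$$|\omega(\mathrm i\xi)|\le\prod_l\det(\mathbb I+\kappa^{-2}\xi_l^2)^{-N/8}.\tag{3.8}$$

Passing to eigenvalues shows that $|\xi|^p\omega(\mathrm i\xi)$ is integrable if $M,p\le N/20$. In this range define

$$\langle f\rangle=\int f(\mathrm i\xi)\,\omega(\mathrm i\xi)\,d\xi\Big/\int\omega(\mathrm i\xi)\,d\xi .$$

By Fourier inversion, the denominator is a positive multiple of $p_1(\mathbb I)>0$, with a factor independent of $C$. For a polynomial $q$ of degree at most $N/20$, inversion also gives

$$\langle q\rangle=\frac{q(\partial)p_1(\mathbb I)}{p_1(\mathbb I)},\qquad\langle q\,\tau(HR_{ij})\rangle=\frac{q(\partial)p_\chi(\mathbb I)}{p_1(\mathbb I)},\qquad\partial=-\frac2{\beta N}\nabla_y.\tag{3.9}$$

### 3.3. Compressions and Gaussian inequalities

Let $C\succ0$, let $E$ be a subspace, and let $W$ be an isometry onto $E^\perp$. Write $C^{-1}|_E$ for the compression of $C^{-1}$ to $E$, and $C_E$ for its inverse extended by zero. The Schur complement formulas give

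$$C-C_E=CW(W^\dagger CW)^{-1}W^\dagger C,\qquad\det C\,\det(C^{-1}|_E)=\det(W^\dagger CW).\tag{3.10}$$

In particular $0\preceq C_E\preceq C$ and $\operatorname{tr}(C-C_E)\le\|C\|\dim E^\perp$.

We also use four standard facts. $\mathrm{KL}$ denotes relative entropy.

**(G1)** Let $A$ be a centered Gaussian $M\times M'$ matrix whose real coordinates have covariance at most $\sigma^2\mathbb I$. A union bound over $1/4$-nets gives $\Pr\{\|A\|>t\}\le9^{\beta(M+M')}e^{-t^2/(8\sigma^2)}$. Hence $\mathbb E\|A\|^p\le(c\sigma^2(M+M'+p))^{p/2}$ with an absolute constant $c$.

**(G2)** The expectation of an even log-concave function under a centered Gaussian law does not increase when the covariance increases (Anderson [1]).

**(G3)** If the probability measure $\gamma_1\propto e^{-h}$ is such that $h-\frac a2|\cdot|^2$ is convex, with $a>0$, then $\mathrm{KL}(\gamma_0|\gamma_1)\le\frac1{2a}\mathbb E_{\gamma_0}|\nabla\log(d\gamma_0/d\gamma_1)|^2$. This is the Bakry–Émery inequality; see [2].

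**(G4)** If $g$ has a Gaussian law $\gamma$ with covariance at most $\kappa\mathbb I$, and $y$ has law $\mu$, then they can be coupled so that $\mathbb E|y-g|^2\le2\kappa\,\mathrm{KL}(\mu|\gamma)$ (Talagrand [20]).

## 4. Proofs

### 4.1. Proof of Theorem 2.1

In this subsection $K$ and $c$ denote large and small positive constants that depend only on $\kappa$ and $L$. Put $B=32L^2\kappa^4$. Lemmas 4.1 and 4.2 concern arbitrary models with constant $2\kappa$.

For $a=(l,i,j)$ write $T_a=T_{l,ij}$. A *term of degree $p$* is an expression

$$f=b\,T_{a_1}\cdots T_{a_p}\qquad\text{or}\qquad f=T_{a_1}\cdots T_{a_p}\,\tau(HR_{ij}),$$

with $b\in\mathbb C$ or with a complex matrix $H$. Its *size* $\operatorname{sz}(f)$ is $|b|$ or $\|H\|$, respectively.

**Two reduction rules.** The identity $R=C+CTR$ gives

$$\tau(HR_{ij})=\delta_{ij}\tau(HC_i)+\sum_{l,h}T_{l,ih}\,\tau(HC_i\Pi_lR_{hj}).\tag{4.1}$$

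Next, $R=C+CTC+CTCTR$ and (3.3) show that $\nabla\log\omega$ has entries

$$\tfrac{\beta N}2\big((JT)_{k,ij}+\tau(\Pi_k[CTCTR]_{ij})\big).$$

Use $\int\nabla(q\omega)=0$ with $q=T_{a_2}\cdots T_{a_p}$, and apply $J^{-1}$. For $a_1=(l,i,j)$ we obtain the Schwinger–Dyson equation

$$\langle T_{a_1}q\rangle=-\frac1N\sum_{r=2}^p\mathbb E[X_{a_1}X_{a_r}]\Big\langle\prod_{r'\ne1,r}T_{a_{r'}}\Big\rangle-\sum_k(J_{ij}^{-1})_{lk}\big\langle q\,\tau(\Pi_k[CTCTR]_{ij})\big\rangle.\tag{4.2}$$

The last part is a sum, over $l',l'',h,h'$, of brackets of terms $q\,T_{l',ih}T_{l'',hh'}\tau(HR_{h'j})$. By (3.4), each has size at most $8\kappa^2(2\kappa)^2=B/L^2$.

Expanding $R$ in powers of $T$, define the formal bracket

$$\sum_{m\ge0}e_m(f)z^m=\mathbb E\big[f(\mathrm i\sqrt z\,X)e^V\big]\big/\mathbb E\,e^V.$$

By Gaussian integration by parts, it satisfies the same rules with $z$ in place of $1/N$.

**A majorant.** Let $\psi(x)=x+O(x^2)$ be the power series solving

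$$\psi=x+\frac{B^2\psi^2}{1-B\psi}.$$

Its coefficients are non-negative and its radius of convergence is positive. Put

$$\Psi=\psi\big(\sqrt{Bz}\,G+BMz\,\mathbb I\big),$$

a formal series in $\sqrt z$. For a term $f$, form $\hat f$ by replacing $b$ by $|b|$, each $T_{l,ij}$ by $\Psi_{ij}$, and $\tau(HR_{ij})$ by $B\|H\|[(\mathbb I-B\Psi)^{-1}]_{ij}$. Set

$$w(f)=\mathbb E\hat f=\sum_mw_m(f)z^m.$$

All joint moments of the entries of $G$ are non-negative, so $w_m(f)\ge0$. Also $w_m(f)=0$ if $2m<\deg f$. We write $\ll$ for coefficientwise inequality.

**Lemma 4.1** (Iteration). *Let $n\ge1$ and let $f$ be a term of degree at most $2n$. There is a finite family of pairs $(r,f')$, with $f'$ a term and $2r+\deg f'=2n$, such that*

$$\sum_{m<n}|e_m(f)|z^m+\sum_{(r,f')}z^rw(f')\ll w(f),\qquad\sum_{(r,f')}\operatorname{sz}(f')\le\big(2B(M+n)^2\big)^{6n}\operatorname{sz}(f).$$

*If $M,2n\le N/20$, then also*

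$$\langle f\rangle=\sum_{m<n}e_m(f)N^{-m}+\sum_{(r,f')}N^{-r}\langle f'\rangle.$$

*Proof.* Give the expression $z^rf'$ the order $2r+\deg f'$. Starting from $f$, apply (4.1) to terms that contain a resolvent and (4.2) to the others. Stop a branch when its order is $2n$ or its term is a constant.

Each step raises the order by one, or increases $r$ at fixed order, or removes a resolvent at fixed order. Along a branch these happen at most $2n$, $n$ and $2n+1$ times, respectively. So a branch has at most $6n$ steps. One step multiplies the total size by at most $\max\{B(1+M),\,4nB+BM^2\}\le2B(M+n)^2$. This gives the size bound.

In the formal bracket, expressions of order $2n$ are $O(z^n)$. Hence, for $m<n$, the constants carrying $z^m$ add up to $e_m(f)$. This gives the identity for $\langle f\rangle$.

It remains to check that no step increases the sum of the series $z^rw(f')$. For (4.1), this follows from $2\kappa L\le B$ and $(\mathbb I-B\Psi)^{-1}=\mathbb I+B\Psi(\mathbb I-B\Psi)^{-1}$. For (4.2), the equation for $\psi$ gives

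$$\mathbb E[\Psi_{ij}\hat q]\gg\sqrt{Bz}\,\mathbb E[G_{ij}\hat q]+B^2\,\mathbb E\big[[\Psi^2(\mathbb I-B\Psi)^{-1}]_{ij}\,\hat q\big].$$

The second summand dominates the resolvent terms in (4.2). In the first, apply Wick's formula and keep only the pairings of $G_{ij}$ with the part $\sqrt{Bz}\,G_{i_rj_r}$ of a factor $\Psi_{i_rj_r}$. They contribute

$$Bz\sum_{r\ge2}\mathbb E[G_{ij}G_{i_rj_r}]\;\mathbb E\prod_{r'\ne1,r}\Psi_{i_{r'}j_{r'}}.$$

By (3.4) and (3.5), this dominates the first sum in (4.2). ∎

We now need to bound the remainders $\langle f'\rangle$. In small rank the oscillation of $\omega$ is harmless.

**Lemma 4.2** (Small rank). *If $N\ge K$, $M\le N^{1/50}$ and $f$ has degree $p\le N^{1/50}$, then $|\langle f\rangle|\le K\operatorname{sz}(f)N^{-p/3}$.*

*Proof.* The dimension $d$ of $\mathcal T$ is at most $LN^{1/25}$. On the ball $|\xi|\le N^{-2/5}$,

$$\log\omega(\mathrm i\xi)=-\tfrac{\beta N}4\langle\xi,J\xi\rangle+O(N|\xi|^3),$$

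so $\operatorname{Re}\omega\ge\frac34|\omega|$ there. On the smaller ball $|\xi|\le N^{-1/2}$ we have $|\omega|\ge c$. Thus the integral of $|\omega|$ over the first ball is at least $c(Nd)^{-d/2}\ge\exp\{-N^{1/10}\}$.

By (3.8), $|\omega(\mathrm i\xi)|\le(1+|\xi|^2/4\kappa^2)^{-N/8}$. Splitting this exponent into two halves gives

$$\int_{|\xi|>N^{-2/5}}(1+|\xi|)^p|\omega|\,d\xi\le e^{-cN^{1/5}}K^{p+d}.$$

Since $|f(\mathrm i\xi)|\le K\operatorname{sz}(f)|\xi|^p$, the claim follows. ∎

A term involves only a few column indices. The next lemma uses this to reduce large rank to small rank.

**Lemma 4.3** (Conditioning). *Consider a model with $N'=N$, constant $\kappa$ and rank $M\le cN$. Suppose that all column indices of the term $f$ lie in a set $A$ of cardinality $s\ge1$. Then $\langle f\rangle$ is an average, with respect to a probability measure, of quantities $\langle f^D\rangle'$ of the following kind.*

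*The bracket $\langle\cdot\rangle'$ belongs to a model of rank $s$ with constant $2\kappa$. The expression $f^D$ arises from $f$ by replacing $H$ by a compression of $H$, and each factor $T_{l,ij}$ by $T_{l,ij}+\delta_{ij}D_{l,i}$, where*

$$|D_{l,i}|\le B(M-s)/N.$$

*Proof.* The derivatives in (3.9) involve only the $A\times A$ blocks of $y$. So we may restrict (3.6) to $y=y_A\oplus\mathbb I$.

Condition on $v=(u_{l,h})_{h\notin A}$. The remaining columns are independent uniform frames in the spaces $E_l=\{u_{l,h}:h\notin A\}^\perp$, of dimension $N'=N-M+s$. Since $N-M=N'-s$, the power of the determinant in (3.6) is the correct one for these smaller frames. Hence

$$p_\chi(y_A\oplus\mathbb I)=\mathbb E_v\big[c(v)\,p^v_\chi(y_A)\big].\tag{4.3}$$

Here $c(v)>0$ does not depend on $\chi$ or $y_A$. The density $p^v_\chi$ is given by (3.6) on $E=\bigoplus_lE_l$, with the matrices $(C_i)_E$, $i\in A$.

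These matrices need not satisfy the trace condition in (3.3), so we correct them. On the ball $\{D\in\mathcal D_L:|D|\le1/(2\kappa)\}$ consider

$$D\mapsto-\tau\log(C_i^{-1}|_E-D)-\operatorname{tr}D.$$

Its Hessian is at least $1/(8\kappa^2)$. By (3.10), its gradient at $0$ has norm at most $\kappa L(M-s)/N$. Its minimizer $D_i=\operatorname{diag}\{D_{l,i}\}_l$ thus satisfies $|D_i|\le16\kappa^3L(M-s)/N$, and is an interior point if $c$ is small. Therefore the matrices $C_i'=(C_i^{-1}|_E-D_i)^{-1}$ form a model with constant $2\kappa$.

Regard $D=(D_{l,i})$ as a tuple of diagonal $s\times s$ matrices. The densities $p'_\chi$ of the new model satisfy

$$p^v_\chi(y_A)=c'(v)\,e^{-\frac{\beta N}2\langle D,y_A\rangle}p'_\chi(y_A),\qquad c'(v)>0.$$

Commuting $\partial$ with the exponential replaces it by $\partial+D$. Insert this in (4.3) and (3.9). Differentiation under $\mathbb E_v$ is allowed, because the integrand in (3.6) is smooth near $y=\mathbb I$ and $u$ ranges over a compact set. The claim follows, with weights proportional to $c(v)p_1^v(\mathbb I)>0$. ∎

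**Lemma 4.4** (A priori bound). *Consider a model with $N'=N$ and constant $\kappa$. If $1\le n\le N^{1/100}$ and $M+n\le cN$, then every term of degree at most $2n$ satisfies*

$$|\langle f\rangle|\le\sum_{m<32n}w_m(f)N^{-m}+N^{-14n}\operatorname{sz}(f).$$

*Proof.* The claim is trivial for constants. Otherwise apply Lemma 4.3, with $s\le4n+2\le6n$. Taking $c$ small forces $N$ to be large.

Expand $f^D=\sum_\sigma D^\sigma f_\sigma$. Here $\sigma$ runs over the subsets of the diagonal factors $T_{l,ii}$ of $f$, $D^\sigma$ is the product of the corresponding shifts, and $f_\sigma$ is the remaining term.

In the small model, apply Lemma 4.1 to $f_\sigma$ with $30n$ in place of $n$. The remainder terms have total size at most

$$\big(2B(36n)^2\big)^{180n}\operatorname{sz}(f)\le N^{5n}\operatorname{sz}(f).$$

By Lemma 4.2, each contributes at most $KN^{-r-(60n-2r)/3}\le KN^{-20n}$ times its size. Writing $w'$ for the majorant of the small model, we get

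$$|\langle f_\sigma\rangle'|\le\sum_{m<30n}w'_m(f_\sigma)N^{-m}+KN^{-15n}\operatorname{sz}(f).$$

The majorant $w'$ is built from $\Psi'=\psi(\sqrt{Bz}\,G_A+Bsz\,\mathbb I)$, where $G_A$ is the $A\times A$ block of $G$. The coefficients of $\psi$ are non-negative and the linear one is $1$. Hence

$$\Psi'_{ij}+B(M-s)z\,\delta_{ij}\ll\Psi_{ij}\qquad(i,j\in A),$$

as series in $\sqrt z$ and the entries of $G$. Therefore $\sum_\sigma(B(M-s)z)^{|\sigma|}w'(f_\sigma)\ll w(f)$.

Now sum over $\sigma$, using $|D^\sigma|\le(B(M-s)/N)^{|\sigma|}\le1$, $|\sigma|\le2n$ and $4^nKN^{-15n}\le N^{-14n}$. ∎

*Proof of Theorem 2.1.* The matrices $C^t=\mathbb I+t(C-\mathbb I)$, $0\le t\le1$, form models with constant $\kappa$. Put $\dot C=C-\mathbb I$. Since $\tau(\dot CT)=0$, along this path

$$\partial_t\log\omega=\tfrac{\beta N}2f_0,\qquad f_0=\tau(T\dot CTR)=\sum_{l,k,i,j,h}T_{l,ij}T_{k,jh}\,\tau(\Pi_l\dot C_j\Pi_kR_{hi}).$$

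The exponential of (2.3) is, up to a constant factor, the formal integral over $X$ of

$$\exp\Big\{\frac\beta{2z}\sum_{p\ge2}\frac1p\tau\big((\mathrm i\sqrt z\,CX)^p\big)\Big\}.$$

The same differentiation applies to it. Using (3.7), and extending $e_m$ and $w$ additively to sums of terms, we obtain

$$\log\rho=\frac{\beta N}2\int_0^1\langle f_0\rangle\,dt,\qquad F_m=\frac\beta2\int_0^1e_m(f_0)\,dt\quad(m\ge1),\qquad e_0(f_0)=0.\tag{4.4}$$

The terms of $f_0$ have total size at most $\kappa L^2M^3$, and

$$w(f_0)\ll\kappa L^2B\,\mathbb E\operatorname{tr}\big(\Psi^2(\mathbb I-B\Psi)^{-1}\big)\ll\mathbb E\operatorname{tr}\Psi.$$

The coefficients of $\psi$ grow at most exponentially, and (G1) gives $\mathbb E\operatorname{tr}G^{2p}\le M(K(M+p))^p$. By the binomial theorem,

$$w_m(f_0)\le M(K(M+m))^m.\tag{4.5}$$

Lemma 4.1 gives $|e_m|\le w_m$ for every $m$ and $M$. This proves the bound on $F_m$.

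If $M+n>cN$, then (2.5) follows from that bound and (3.7), after enlarging $K$. So let $M+n\le cN$, with $c$ small enough that $2B(M+n)^2\le N^2$. Apply Lemma 4.1 to each term of $f_0$, and Lemma 4.4 to each remainder $f'$. Since $z^rw(f')=O(z^n)$ and $r\le n$,

$$\Big|\langle f_0\rangle-\sum_{m<n}e_m(f_0)N^{-m}\Big|\le\sum_{m=n}^{33n}w_m(f_0)N^{-m}+N^{12n}N^{-14n}\kappa L^2M^3.$$

For small $c$, (4.5) bounds the right side by $M(K(M+n)/N)^n$, uniformly in $t$. Now (4.4) gives (2.5). ∎

### 4.2. Proof of Theorem 2.2

By Lemma 3.2, the integrals are $\kappa$-regular for large $N$, with $\kappa$ depending only on $(Z_N)$ and $\mathcal K$. Also $F_0/M\to\varphi_0:=\int\mathcal I\,d\mu_D$. Take $K$ from Theorem 2.1 and set $\alpha_0=1/K$.

Suppose first that $M\to\infty$. By (2.4), (3.4) and Lemma 3.2,

$$\frac{F_1}{M^2}\to\varphi_1:=-\frac\beta4\iint\log\det J(P,P')\,d\mu_D(P)\,d\mu_D(P').$$

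For $m\ge2$, Wick's formula and (3.5) write $\Phi_m(C)$ as a finite linear combination, with coefficients independent of $M$ and $N$, of values of connected ribbon graphs. Twisted edges are allowed when $\beta=1$. All vertices have degree at least three, and a graph with $v$ vertices has $v+m-1$ edges.

The value of a graph is a sum over block labels on half-edges and over one column index for each face. The summand has a factor $\tau(\Pi_{l_1}C_{i_1}\cdots\Pi_{l_p}C_{i_p})$ for each vertex and a factor $(J_{ij}^{-1})_{lk}$ for each edge. By Lemma 3.2, it converges uniformly to a continuous function of the matrices $P_i$ attached to the faces.

Euler's formula allows at most $m+1$ faces, with equality exactly for planar graphs. So $\Phi_m(C)/M^{m+1}$ converges to the sum over planar graphs, with each face integrated against $\mu_D$. The same argument applies to $\Phi_m(\mathbb I)$. Thus $F_m/M^{m+1}$ has a limit $\varphi_m$ of the stated form, and $|\varphi_m|\le K^m$ by Theorem 2.1.

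For each fixed $n$, (2.5) now gives

$$\limsup_{N\to\infty}\Big|\frac{\log I_N}{NM}-\sum_{m<n}\varphi_m\alpha^m\Big|\le(K\alpha)^n.$$

Letting $n\to\infty$ proves the claim.

If $M$ does not tend to infinity, then $\alpha=0$ and (2.5) with $n=1$ suffices. The coefficients are then defined by any other sequence with $M\to\infty$ and the same $\mu_D$. ∎

### 4.3. Proof of Theorem 2.3

In this subsection all constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $\kappa$. Put

$$\nu=\beta N,\qquad d=\dim\mathcal T,\qquad\varepsilon=\frac d{\nu LM}.$$

Then $M/(2N)\le\varepsilon\le M/N$ and $d\varepsilon=\nu LM\varepsilon^2\le LM^3/N$. By (3.7) and (3.4), the theorem is immediate when $\varepsilon$ is bounded below. We therefore assume that $\varepsilon$ is small.

**Setting.** Regard $\mathcal H=(\mathbb A^{LN})^M$ as a real Euclidean space of dimension $\nu LM$. Let $\operatorname{Tr}$ and $\operatorname{Det}$ denote real traces and determinants. Write $x\in\mathcal H$ as a tuple of $M\times N$ matrices $x_l$, so that $(Tx)_l=T_lx_l$. The symbol $|T|$ always means the norm in $\mathcal T$. For an orthonormal basis $(T^a)$ of $\mathcal T$,

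$$\operatorname{Tr}T^2=\nu|T|^2,\qquad\operatorname{Tr}(CT)=\nu\langle T,\mathbb I\rangle,\qquad\sum_a(T^a)^2=\varepsilon\nu\,\mathbb I.\tag{4.6}$$

Let $\mathcal M=\{x:x_lx_l^\dagger=\nu\mathbb I\text{ for all }l\}$. From now on $g$ is a centered Gaussian vector in $\mathcal H$ with covariance $C$ and density $\gamma$. Put $\mathcal Z(C)=\int_{\mathcal M}\gamma\,d\mathrm{vol}$. By (3.7), $\rho=\mathcal Z(C)/\mathcal Z(\mathbb I)$. It thus suffices to prove

$$\log\mathcal Z(C)+\lambda=O(d\varepsilon),\qquad\lambda:=\tfrac d2\log\pi+\tfrac12\log\det J.\tag{4.7}$$

For $x\in\mathcal H$ define $W_x:\mathcal T\to\mathcal H$ by $W_xT=Tx/\sqrt\nu$. Then

$$|W_x|=\sqrt\varepsilon\,|x|,\qquad\|W_x\|\le\|x\|_*:=\max_l\|x_l\|/\sqrt\nu.\tag{4.8}$$

For $x\in\mathcal M$, $W_x$ is an isometry onto the normal space at $x$. Define an operator $J_x$ on $\mathcal T$, an element $y_x\in\mathcal T$ and a number $\Delta(x)\ge0$ by

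$$J_x=W_x^\dagger CW_x,\qquad\langle y_x,T\rangle=\operatorname{Tr}(W_x^\dagger CTCW_x),\qquad\Delta(x)^2=|J_x-J|^2+|y_x|^2/\nu.$$

Note that $\mathbb EJ_g=J$. On $\mathcal M$ we have $\kappa^{-1}\mathbb I\preceq J_x\preceq\kappa\mathbb I$ and $\Delta^2\lesssim d$.

The following quadratic function will cancel a linear error term:

$$q(x)=\tfrac34\operatorname{Tr}\big(J^{-1}(J_x-J)\big)=\langle x,Qx\rangle-\tfrac34d.$$

By (4.8), $0\preceq Q\preceq\kappa^3\varepsilon\mathbb I$. Since $\mathbb Eq(g)=0$, Gaussian integration gives

$$0\le\log\mathbb Ee^{-q(g)}\le\operatorname{Tr}\big((CQ)^2\big)\lesssim d\varepsilon.\tag{4.9}$$

**Step 1: a change of variables.** For $x\in\mathcal M$ and $T\in\mathcal T$ put $\Theta(x,T)=x+CTx$. Write $|v|_C^2=\langle v,C^{-1}v\rangle$. Since $\langle x,Tx\rangle$ is constant on $\mathcal M$, every $x'\in\mathcal M$ satisfies

$$|\Theta(x,T)-x'|_C^2-|\Theta(x,T)-x|_C^2=\langle x'-x,(C^{-1}+T)(x'-x)\rangle.$$

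Let $\Omega_0=\{T:\max_l\|T_l\|\le1/(2\kappa)\}$. For $T\in\Omega_0$, the identity shows that $x$ is the unique nearest point of $\mathcal M$ to $\Theta(x,T)$. Hence $\Theta$ is injective on $\mathcal M\times\Omega_0$.

Conversely, every point of $\mathcal H$ has a nearest point $x\in\mathcal M$, and by the first-order condition it equals $\Theta(x,T)$ for some $T$. Letting $x'\to x$ in the identity shows that $T$ belongs to

$$\Omega_x=\{T:\ C^{-1}+T\text{ is non-negative on the tangent space at }x\}.$$

Let $C_x$ be the matrix $C_E$ of (3.10) for that tangent space, and put $\tilde T=C_x^{1/2}TC_x^{1/2}$. Then $\Omega_x=\{\tilde T\succeq-\mathbb I\}\supset\Omega_0$.

The map $C^{-1}d\Theta$ sends $(v,T')$ to $(C^{-1}+T)v+T'x$, and $T'x$ is normal. By (3.10), the Jacobian of $\Theta$ on $\Omega_x$ is therefore $\nu^{d/2}\det J_x\operatorname{Det}(\mathbb I+\tilde T)$. The area formula gives

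$$\int_{\mathcal M}\gamma\,\Xi_-\,d\mathrm{vol}\le\mathbb Ee^{-q(g)}\le\int_{\mathcal M}\gamma\,\Xi_+\,d\mathrm{vol},\tag{4.10}$$

where

$$\Xi_\pm(x)=\nu^{d/2}\det J_x\;e^{-q(x)}\int e^{-h_x(T)}\,dT.$$

The integral runs over $\Omega_0$ for $\Xi_-$ and over $\Omega_x$ for $\Xi_+$, and

$$h_x(T)=\operatorname{Tr}(CT)+\tfrac\nu2\langle T,J_xT\rangle-\log\operatorname{Det}(\mathbb I+\tilde T)+2\langle Qx,CTx\rangle+\langle CTx,QCTx\rangle.$$

**Step 2: the integral over $T$.** With $r(t)=t-t^2/2-\log(1+t)$, write

$$h_x(T)=\langle b,T\rangle+\tfrac\nu2\langle T,HT\rangle+\operatorname{Tr}r(\tilde T).$$

Here $b=\ell+2\sqrt\nu\,W_x^\dagger CQx$, with $\langle\ell,T\rangle=\operatorname{Tr}((C-C_x)T)$. By (3.10), $0\preceq C-C_x\preceq\kappa CW_xW_x^\dagger C$, so $0\preceq\ell\preceq\kappa y_x$. As $|x|^2=\nu LM$, it follows that

$$|b|^2/\nu\lesssim\Delta(x)^2+d\varepsilon.\tag{4.11}$$

The operator $H$ satisfies $H\succeq J_x\succeq\kappa^{-1}\mathbb I$ and

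$$\langle T,(H-J_x-J)T\rangle=2\langle CW_xT,QCW_xT\rangle-\nu^{-1}\operatorname{Tr}\big((C-C_x)T(C+C_x)T\big).$$

This is a difference of two non-negative forms on $\mathcal T$. The first has trace $O(d\varepsilon)$ because $\|Q\|\lesssim\varepsilon$. So does the second, by (4.6) and $\operatorname{Tr}(C-C_x)\le\kappa d$. Hence

$$\log\det H=\log\det(J+J_x)+O(d\varepsilon).$$

We claim that, on both domains,

$$\log\int e^{-h_x}\,dT=\tfrac d2\log\tfrac{2\pi}\nu-\tfrac12\log\det H+O\big(d\varepsilon+\Delta(x)^2\big).\tag{4.12}$$

Let $\gamma_0$ be the centered Gaussian law on $\mathcal T$ with covariance $(\nu H)^{-1}\preceq(\kappa/\nu)\mathbb I$. By (G1), $\mathbb E_{\gamma_0}\|T_l\|^4\lesssim\varepsilon^2$. Since $\operatorname{Tr}\tilde T^4\le\kappa^4\nu\sum_l\operatorname{tr}T_l^4$, we get $\mathbb E_{\gamma_0}\operatorname{Tr}\tilde T^4\lesssim d\varepsilon$.

*Lower bound.* On $\Omega_0$ we have $\|\tilde T\|\le1/2$, and the even part of $r(t)$ is at most $t^4$ for $|t|\le1/2$. Averaging over $\pm T$ and using the convexity of the exponential gives

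$$\mathbb E_{\gamma_0}\big[\mathbf 1_{\Omega_0}e^{-\langle b,T\rangle-\operatorname{Tr}r(\tilde T)}\big]\ge\mathbb E_{\gamma_0}\big[\mathbf 1_{\Omega_0}e^{-\kappa^4\nu\sum_l\operatorname{tr}T_l^4}\big].$$

By (G2), the right side can only decrease if the covariance is replaced by $(\kappa/\nu)\mathbb I$. It then factorizes over $l$. In each factor the excluded event has probability $O(\varepsilon^2)$, so Jensen's inequality bounds the factor below by $e^{-O(\nu M\varepsilon^2)}$. The product is at least $e^{-O(d\varepsilon)}$.

*Upper bound.* For $t<-1/2$, replace $-\log(1+t)$ by its tangent at $-1/2$. This changes $r$ into a $C^1$ function $\bar r$ on $\mathbb R$ with

$$|\bar r'(t)|\lesssim t^2,\qquad|\bar r(t)+\bar r(-t)|\lesssim t^4.$$

It changes $h_x$ into a function $\bar h$ on all of $\mathcal T$. We have $\bar h\le h_x$ on $\Omega_x$, and $\bar h-\frac\nu{2\kappa}|T|^2$ is convex. Put $\gamma_1\propto e^{-\bar h}$ and $\phi=\langle b,T\rangle+\operatorname{Tr}\bar r(\tilde T)$. Then $|\nabla\phi|^2\lesssim|b|^2+\nu\operatorname{Tr}\tilde T^4$. By (G3) and the symmetry of $\gamma_0$,

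$$\log\mathbb E_{\gamma_0}e^{-\phi}=-\mathbb E_{\gamma_0}\phi+\mathrm{KL}(\gamma_0|\gamma_1)\lesssim\mathbb E_{\gamma_0}\operatorname{Tr}\tilde T^4+|b|^2/\nu.$$

With (4.11), this proves (4.12).

The spectra of $J$ and $J_x$ are bounded above and below. So Taylor's formula gives

$$\log\det J_x-\tfrac12\log\det(J+J_x)=\tfrac12\log\det J-\tfrac d2\log2+q(x)+O(|J_x-J|^2).$$

The term $q(x)$ cancels against the factor $e^{-q(x)}$ in $\Xi_\pm$. We conclude that

$$\log\Xi_\pm(x)=\lambda+O\big(d\varepsilon+\Delta(x)^2\big).\tag{4.13}$$

**Step 3: a coupling.** Let $\mu=\gamma\,d\mathrm{vol}/\mathcal Z(C)$ on $\mathcal M$. By (4.9), (4.10), (4.13) and Jensen's inequality, there is $K$ with

$$|\log\mathcal Z(C)+\lambda|\le Kd\varepsilon+\log\mathbb E_\mu e^{K\Delta^2}\le Kd\varepsilon+K\,\mathbb E_{\mu'}\Delta^2.\tag{4.14}$$

Here $\mu'\propto e^{K\Delta^2}\mu$, and the second inequality is $\mathrm{KL}(\mu'|\mu)\ge0$. Since $\Delta^2\lesssim d$, the left side is $O(d)$, and $d\mu'/d\mu\le e^{O(d)}$.

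Draw $x$ from $\mu'$, and then $T$ with density proportional to $\mathbf 1_{\Omega_0}e^{-h_x}$. By Step 1, the law of $\Theta=\Theta(x,T)$ has, with respect to $\gamma$, the density

$$\frac{d\mu'}{d\mu}(x)\,\frac{e^{-q(\Theta)}}{\mathcal Z(C)\,\Xi_-(x)}\le e^{O(d)}.$$

By (G4), we can couple $\Theta$ with $g$ so that $\mathbb E|\Theta-g|^2\lesssim d$.

Moreover,

$$h_x(T)\ge\langle b,T\rangle+\tfrac\nu{2\kappa}|T|^2\ge\tfrac\nu{4\kappa}|T|^2-O(d).$$

Together with (4.12), this gives $\mathbb Ee^{\nu|T|^2/(8\kappa)}\le e^{O(d)}$. Hence $\mathbb E|\Theta-x|^2\le\kappa^2\nu\,\mathbb E|T|^2\lesssim d$. Thus $\zeta=g-x$ satisfies

$$\mathbb E|\zeta|^2\lesssim d.\tag{4.15}$$

**Step 4: the size of $\Delta$.** Let $\mathcal Q=(\mathcal Q_1,\mathcal Q_2)$ be the symmetric bilinear map on $\mathcal H$ with $\mathcal Q(x,x)=(J_x,y_x/\sqrt\nu)$. Thus $\Delta(x)=|\mathcal Q(x,x)-(J,0)|$. By (4.6) and (4.8),

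$$|\mathcal Q(x,x')|\lesssim\sqrt\varepsilon\,\|x\|_*\,|x'|.\tag{4.16}$$

We first show that $\mathbb E\Delta(g)^2\lesssim d\varepsilon$. For the mean of $\mathcal Q(g,g)$, recall that $\mathbb EJ_g=J$. Also

$$\mathbb EW_gW_g^\dagger=\nu^{-1}\sum_aT^aCT^a\preceq\kappa\varepsilon\mathbb I.$$

This gives $0\preceq\mathbb Ey_g\preceq\kappa^3\varepsilon\nu\mathbb I$, and so $|\mathbb Ey_g|^2/\nu\lesssim d\varepsilon$.

The total variance of $\mathcal Q(g,g)$ is at most $2\kappa^2\sum_{v,v'}|\mathcal Q(v,v')|^2$, where $v,v'$ run over an orthonormal basis of $\mathcal H$. Since $\sum_vW_vW_v^\dagger=\varepsilon\mathbb I$, the component $\mathcal Q_1$ contributes at most $\varepsilon^2\operatorname{Tr}C^2\lesssim d\varepsilon$ to this sum.

For $\mathcal Q_2$, let $x_0$ be uniform on $\mathcal M$. It has covariance $\mathbb I$, so the contribution equals $\mathbb E\sum_{v'}|\mathcal Q_2(x_0,v')|^2$. The linear map $\mathcal Q_2(x_0,\cdot)$ has rank at most $d$, and norm $O(\sqrt\varepsilon)$ by (4.16). This contribution is therefore also $O(d\varepsilon)$.

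It remains to compare $x$ with $g$. We have

$$\mathcal Q(g,g)-\mathcal Q(x,x)=2\mathcal Q(x,\zeta)+\mathcal Q(\zeta,\zeta).$$

By (G1) and $\|x\|_*=1$, there are $t_0,c>0$ with $\Pr\{\|\zeta_l\|>t\sqrt\nu\}\le e^{-c\nu t^2}$ for $t\ge t_0$. Split $\zeta=\sum_{k\ge0}\zeta^k$ by assigning block $l$ to the least $k$ with $\|\zeta_l\|\le2^kt_0\sqrt\nu$. Then

$$\mathcal Q(\zeta,\zeta)=\sum_k\mathcal Q\Big(\zeta^k+2\sum_{k'<k}\zeta^{k'},\ \zeta^k\Big),$$

and (4.16) yields

$$|\mathcal Q(g,g)-\mathcal Q(x,x)|\lesssim\sqrt\varepsilon\sum_{k\ge0}2^k|\zeta^k|.$$

By (4.15), $\mathbb E|\zeta^0|^2\lesssim d$. For $k\ge1$ the tail bound gives

$$\mathbb E|\zeta^k|^2\lesssim LM\nu4^ke^{-c'\nu4^k}\lesssim d\,16^{-k}.$$

Minkowski's inequality now shows that $\mathbb E|\mathcal Q(g,g)-\mathcal Q(x,x)|^2\lesssim d\varepsilon$. Hence $\mathbb E_{\mu'}\Delta^2\lesssim d\varepsilon$. Inserting this in (4.14) proves (4.7), and with it the theorem. ∎
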